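# Adversarial Sequence Tagging for Every Loss: Linear Regret Bounds from Pairwise Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence taggers usually score adjacent pairs of tags, but they are often evaluated by losses that depend on the whole sequence. Adversarial sequence tagging and its successors have consistency guarantees when the loss decomposes in the same way as the potentials. Conditional random fields handle other losses on Markov data, but their excess loss is controlled only by the square root of the excess training objective. We present a *Markov adversary* game with neither limitation. For every loss, it yields a convex surrogate with pairwise potentials whose regret bounds the target regret, with constant one, on every Markov chain. The proof rests on a concavity property of Markov chains whose constant is independent of the sequence length and the number of tags. We show that the bound is optimal among pairwise surrogates up to a universal factor, and that piecewise linear surrogates need exponentially many scores even to be consistent.

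## 1 Introduction

Training a sequence tagger means minimizing a tractable surrogate in place of the evaluation loss. Li *et al.* [2016] obtain their surrogate from a zero-sum game, called adversarial sequence tagging (AST). Their main theorem states that AST returns loss-optimal predictions when the tags form a Markov chain given the input and the pairwise potentials are arbitrarily rich. They work with the Hamming loss. Later papers extend the guarantee to additive losses [Fathony *et al.*, 2018] and strengthen it to linear regret bounds [Nowak-Vila *et al.*, 2020; Cao *et al.*, 2025]. All of these results need the potentials to represent the loss. For the exact-match loss or the Jaccard loss, this takes exponentially many potentials.

We show that pairwise potentials suffice for every loss. We restrict the adversary to Markov chains and reward it for entropy. The restriction alone makes the adversary's problem non-concave, but for losses with values in $[0,1]$, an entropy weight of 2 always restores concavity. With weight zero, the game is AST. For sequences of length $T$ over $k$ tags, our contributions are as follows.

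1. We prove that, for every loss and all Markov data, the target regret of the game's predictor is at most its surrogate regret (Theorem 4). The predictor is randomized, and a deterministic version loses a factor of at most $(T-1)k^2$. The theorem also bounds the effect of non-Markov data, and it contains the Hamming guarantee of Li *et al.* as a special case.
2. We show that AST has to be changed. For $k\ge3$, every piecewise linear convex surrogate that is consistent for exact match on Markov chains needs $k^T-1$ scores (Theorem 1). Ours uses $(T-1)k^2$.
3. We solve the game to accuracy $\epsilon$ with $O(T^2/\epsilon^2)$ oracle calls (Theorem 3). For exact match, each call costs $O(Tk^2)$ operations.
4. We prove that no pairwise surrogate, convex or not, improves our worst-case bound by more than a universal factor once its scale is fixed (Theorem 5). We also show that the weight 2 cannot be lowered below $1/2$ (Theorem 6).

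## 2 Background and Related Work

### 2.1 Notation

Let $\mathcal Y$ be a set of $k\ge2$ tags, and let $\mathbf y=\mathbf y_{1:T}\in\mathcal Y^T$ with $T\ge2$. Predictions $a$ lie in a finite set $\mathcal A$, typically $\mathcal Y^T$. The loss is an arbitrary real function $\ell_a(\mathbf y)=\mathrm{loss}(a,\mathbf y)$. The *exact-match loss* is $\mathbb 1[a\ne\mathbf y]$.

We usually fix the input $\mathbf x$ and write $P$ for $P(\cdot|\mathbf x)$. A randomized prediction $\hat P$ has risk and regret

$$L(\hat P,P)=\sum_a\hat P(a)\,\mathbb E_P[\ell_a],\qquad \mathrm{Reg}_P(\hat P)=L(\hat P,P)-\min_aL(a,P).$$

We write $H$ for entropy in nats, $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for half the $\ell_1$ distance, and $\operatorname{osc}f=\sup f-\inf f$.

Let $\Psi$ be the space of *pairwise potentials* $\psi(\mathbf y)=\sum_{t=1}^{T-1}\psi_t(y_t,y_{t+1})$. We measure how far the loss is from this space by

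$$\delta=\max_{a}\min_{g\in\Psi}\operatorname{osc}(\ell_a-g).$$

Thus $\delta=0$ for the Hamming loss, and $\delta\le1$ for every loss with values in $[0,1]$.

Let $\mathcal M$ be the compact set of Markov chains on $\mathcal Y^T$, with transition probabilities that may depend on $t$ and may vanish. A chain is *positive* if it has full support. The positive chains are the distributions $Q_\psi\propto e^{\psi}$ with $\psi\in\Psi$.

For any $P$, let $\mu_t$ and $\nu_t$ be the laws of $(Y_t,Y_{t+1})$ and $Y_t$. The vectors $\mu(P)=(\mu_1,\dots,\mu_{T-1})$ form a polytope $\mathcal K$ of dimension less than $(T-1)k^2$. Each $\mu\in\mathcal K$ belongs to exactly one Markov chain,

$$P_\mu(\mathbf y)=\nu_1(y_1)\prod_{t=1}^{T-1}\frac{\mu_t(y_t,y_{t+1})}{\nu_t(y_t)},\tag{1}$$

where $0/0=0$. The map $\mu\mapsto P_\mu$ is continuous, because it inverts a continuous bijection from the compact set $\mathcal M$. The affine functions on $\mathcal K$ are exactly the maps $\mu\mapsto\mathbb E_{P_\mu}[\psi]$ with $\psi\in\Psi$. We write $P^\circ=P_{\mu(P)}$, so that $P^\circ=P$ when $P$ is Markov.

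### 2.2 Surrogate Risk Minimization for Sequences

A surrogate $S(u,\mathbf y)$ evaluates a score vector $u$, and a decoder $\pi$ turns $u$ into a possibly randomized prediction. The surrogate regret is

$$\mathrm{Reg}^S_P(u)=\mathbb E_P[S(u,\mathbf Y)]-G_S(P),\qquad G_S(P)=\inf_{u'}\mathbb E_P[S(u',\mathbf Y)].$$

A *linear regret bound* has the form $\mathrm{Reg}_P(\pi(u))\le C\,\mathrm{Reg}^S_P(u)$.

Conditional random fields (CRFs) [Lafferty *et al.*, 2001] use the surrogate $-\log Q_\psi(\mathbf y)$. With Bayes decoding, they satisfy a square-root regret bound on Markov data by Pinsker's inequality; see Nowak-Vila *et al.* [2019] for related bounds. No decoder makes this bound linear for exact match. Indeed, choose a tag that the decoder at $\psi=0$ places first with probability at most $1/2$, and tilt the first position of the uniform distribution toward that tag by $\tau$. At $\psi=0$, the target regret has order $\tau$ and the surrogate regret has order $\tau^2$.

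Linear bounds for general losses are known for consistent polyhedral surrogates [Frongillo and Waggoner, 2021] and for smooth surrogates that score whole sequences [Mohri and Zhong, 2026]. If all label distributions are allowed, however, a calibrated convex surrogate needs $k^T-1$ scores for exact match [Ramaswamy and Agarwal, 2016] and at least $2^{T-1}$ for the Jaccard loss [Zhang, 2026]. Nueve *et al.* [2024] avoid such lower bounds by assuming low noise. We keep the Markov assumption of Li *et al.* and allow any level of noise.

### 2.3 Consistency on Markov Chains

**Definition 1.** *A pair $(S,\pi)$ is Fisher consistent on a set of distributions if, for each $P$ in the set, every minimizer $u$ of $\mathbb E_P[S(u,\mathbf Y)]$ satisfies $\mathrm{Reg}_P(\pi(u))=0$.*

Call $S$ *polyhedral* if each $S(\cdot,\mathbf y)$ is a maximum of finitely many affine functions. The AST surrogate and the structured hinge loss are polyhedral for every linear space of potentials. The next theorem shows that the Markov assumption does not spare such surrogates an exponential number of scores.

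**Theorem 1.** *Let $S:\mathbb R^d\times\mathcal Y^T\to[0,\infty)$ be polyhedral. Suppose that, with some decoder, it is Fisher consistent for the exact-match loss on positive Markov chains. Then $d\ge k^T-1$ if $k\ge3$, and $d\ge2^{T-1}$ if $k=2$.*

*Proof.* We first reduce to finitely many scores, as in Finocchiaro *et al.* [2019]. The set $\{z:z\ge S(u,\cdot)\text{ for some }u\}$ is a polyhedron in the nonnegative orthant, so each expectation is minimized over it at a vertex. Choosing one $u$ per vertex gives a finite set $U$ that contains a minimizer for every $P$. Let $U_0\subseteq U$ consist of the minimizers for the uniform distribution. Since $U$ is finite, $U_0$ contains a minimizer for every $P$ in some open neighborhood $\mathcal N$ of the uniform distribution.

Fix sequences $\mathbf y,\mathbf y'$ that differ at every position, and write $e$ for standard basis vectors. We claim that some difference $S(u,\cdot)-S(u',\cdot)$ with $u,u'\in U_0$ is a nonzero multiple of $e_{\mathbf y}-e_{\mathbf y'}$.

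Put $\Psi'=\{\psi\in\Psi:\psi(\mathbf y)=\psi(\mathbf y')\}$ and $\chi_{\mathbf y}(\mathbf z)=\sum_t\mathbb 1[\mathbf z_{t:t+1}=\mathbf y_{t:t+1}]$. Consecutive pairs overlap, so $\chi_{\mathbf y}+\chi_{\mathbf y'}\in\Psi'$ attains its maximum $T-1$ only at $\mathbf y$ and $\mathbf y'$. Around a small positive multiple of this potential, there is therefore an open subset $O$ of $\Psi'$ on which $Q_\psi$ lies in $\mathcal N$ and has exactly the two modes $\mathbf y,\mathbf y'$.

Take $\psi\in O$. For small $\tau>0$, the chain $Q_{\psi+\tau\chi_{\mathbf y}}$ lies in $\mathcal N$ and has the unique mode $\mathbf y$. A single $u\in U_0$ is optimal along a sequence $\tau\downarrow0$. It decodes to $\mathbf y$, and by continuity it is optimal for $Q_\psi$. In the same way, some $u'\in U_0$ decodes to $\mathbf y'$ and is optimal for $Q_\psi$. The vector $v=S(u,\cdot)-S(u',\cdot)$ is nonzero, since otherwise $u'$ would be optimal for a chain whose unique mode is $\mathbf y$. It satisfies

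$$\sum_{\mathbf z}v(\mathbf z)e^{\psi(\mathbf z)}=0.\tag{2}$$

Only finitely many vectors $v$ can occur, and a nonzero real analytic function vanishes only on a null set. Hence one such $v$ satisfies (2) for all $\psi\in\Psi'$.

Suppose that $\mathbf z\ne\mathbf z'$ define the same evaluation functional on $\Psi'$. Then there is a scalar $c$ with $\psi(\mathbf z)-\psi(\mathbf z')=c(\psi(\mathbf y)-\psi(\mathbf y'))$ for all $\psi\in\Psi$. Indicators of single tags give $e_{z_t}-e_{z'_t}=c(e_{y_t}-e_{y'_t})$ for every $t$. This forces $c=\pm1$ and $\{\mathbf z,\mathbf z'\}=\{\mathbf y,\mathbf y'\}$. Exponentials of distinct linear functionals are linearly independent. So (2) implies that $v$ vanishes outside $\{\mathbf y,\mathbf y'\}$ and that $v(\mathbf y)=-v(\mathbf y')$, which proves the claim.

On the convex set of minimizers for the uniform distribution, the convex functions $S(\cdot,\mathbf z)$ have a constant sum, so each of them is affine there. The differences in the claim therefore span at most $d$ dimensions. If $k\ge3$, any two sequences differ everywhere from a common third sequence, so these differences span all $k^T-1$ dimensions of zero-sum vectors. If $k=2$, the complementary pairs give $2^{T-1}$ independent vectors. □

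In particular, AST with pairwise potentials is inconsistent for exact match whenever $k,T\ge3$, whatever its decoder. Theorem 2 of Li *et al.* is written with a generic loss symbol, but it does not extend from their Hamming setting to all losses. The obstacle is that an adversary can match the pair marginals of a Markov chain without being Markov itself.

### 2.4 Adversarial Estimation and Entropy

Prediction games with moment constraints correspond to generalized entropies [Grünwald and Dawid, 2004], and concave entropies generate convex surrogates by conjugation [Duchi *et al.*, 2018; Blondel *et al.*, 2020]. Within this line, Fathony *et al.* [2018] prove consistency for additive losses without a Markov assumption. Nowak-Vila *et al.* [2020] give linear bounds for losses that are bilinear in the statistics used by the potentials.

The closest work is that of Cao *et al.* [2025]. They add an entropy to the Bayes risk, which smooths the surrogate and retains a linear bound. We use this construction, and the duality argument for the regret bound follows theirs. Their scores must have the dimension of a linear factorization of the loss, which is at least $k^T-1$ for exact match. That requirement makes the Bayes risk automatically concave in the moments. In our game the expected loss is a nonlinear function of the moments, and the new step is to prove that a fixed amount of entropy compensates for this.

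## 3 Markov Adversary Tagging Games

### 3.1 Game Formulation

Fix an entropy weight $\lambda\ge0$. Given $\psi\in\Psi$, the predictor chooses a distribution $\hat P$ on $\mathcal A$, and the adversary chooses a chain $\check P\in\mathcal M$. The payoff, value and surrogate are

$$J_\psi(\hat P,\check P)=L(\hat P,\check P)+\lambda H(\check P)+\mathbb E_{\check P}[\psi],$$

$$V(\psi)=\min_{\hat P}\max_{\check P\in\mathcal M}J_\psi(\hat P,\check P),\qquad S_\lambda(\psi,\mathbf y)=V(\psi)-\psi(\mathbf y).\tag{3}$$

We call $\hat P$ *$\epsilon$-optimal* for $\psi$ if $\max_{\check P\in\mathcal M}J_\psi(\hat P,\check P)\le V(\psi)+\epsilon$, and *optimal* if this holds with $\epsilon=0$. The decoder returns such a strategy.

The inner maximum is jointly convex in $(\hat P,\psi)$, so $S_\lambda$ is convex in $\psi$. When $\lambda=0$, an unrestricted adversary has a best response that is a point mass, and point masses are Markov. Hence $S_0$ is exactly the AST surrogate.

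### 3.2 Concavity of the Adversary's Problem

A mixture of Markov chains need not be Markov, so the minimax theorem does not apply directly to (3). The following result makes it applicable in the coordinates $\mu$. It is a relative smoothness bound in the sense of Lu *et al.* [2018], with a constant that depends on neither $T$ nor $k$.

**Theorem 2.** *For every $f:\mathcal Y^T\to\mathbb R$ and every $\lambda\ge2\operatorname{osc}f$, the function $\mu\mapsto\mathbb E_{P_\mu}[f]+\lambda H(P_\mu)$ is concave on $\mathcal K$.*

*Proof.* Let $\mu$ move affinely along a segment of $\mathcal K$, with parameter $r\in[0,1]$, and write $P=P_\mu$. By continuity, it suffices to show that the second derivative in $r$ is nonpositive on $(0,1)$. On this interval each coordinate of $\mu$ is either always positive or identically zero. Thus $P$ is smooth in $r$ and has a fixed support, to which we restrict. Dots denote derivatives in $r$, and expectations are under $P$.

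**Step 1: two martingale decompositions.** Define

$$\alpha_t=\frac{\dot\mu_t}{\mu_t}(Y_t,Y_{t+1}),\qquad\beta_t=\frac{\dot\nu_t}{\nu_t}(Y_t),\qquad d_t=\alpha_t-\beta_t,\qquad b_t=\alpha_t-\beta_{t+1}.$$

The row and column sums of $\dot\mu_t$ are $\dot\nu_t$ and $\dot\nu_{t+1}$. The Markov property therefore gives

$$\mathbb E[d_t\mid\mathbf Y_{1:t}]=0,\qquad\mathbb E[b_t\mid\mathbf Y_{t+1:T}]=0.\tag{4}$$

For $1\le t\le T$, put $A_t=\sum_{i<t}b_i$ and

$$s_t=\beta_1+\sum_{i<t}d_i=\beta_t+A_t.$$

By (1), $\dot P/P=s_T$. By (4), both expressions for $s_T$ are orthogonal sums. The Fisher information $F=\mathbb E[s_T^2]$ thus satisfies

$$\sum_t\mathbb E[d_t^2]\le F,\qquad\sum_t\mathbb E[b_t^2]\le F.\tag{5}$$

**Step 2: second derivatives.** Since $\mu$ is affine in $r$, we have $\dot\alpha_t=-\alpha_t^2$ and $\dot\beta_t=-\beta_t^2$. Set $w_t=s_t^2+\dot s_t$. Then $w_1=0$ and

$$w_{t+1}-w_t=2s_td_t+d_t^2-\alpha_t^2+\beta_t^2=2(s_t-\beta_t)d_t=2A_td_t.$$

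Consequently,

$$\ddot P/P=w_T=2N,\qquad\text{where }N=\sum_{t=1}^{T-1}A_td_t.\tag{6}$$

Equation (1) also gives $H(P)=\sum_{t=1}^{T-1}H(\mu_t)-\sum_{t=2}^{T-1}H(\nu_t)$. Differentiating twice and using $\mathbb E[w_T]=0$, we obtain

$$\ddot H=-\sum_{t=1}^{T-1}\mathbb E[\alpha_t^2]+\sum_{t=2}^{T-1}\mathbb E[\beta_t^2]=\mathbb E[\dot s_T]=-F.\tag{7}$$

**Step 3: a backward estimate.** Let $D_t=\max_{t\le j\le T}\sum_{i=t}^{j-1}b_i$. Then $D_T=0$ and $D_t=\max(0,b_t+D_{t+1})$. Since $D_{t+1}$ depends only on $\mathbf Y_{t+1:T}$, (4) yields

$$\mathbb E[D_t^2]\le\mathbb E[b_t^2]+\mathbb E[D_{t+1}^2].$$

By (5), $D_1=\max_tA_t$ has second moment at most $F$. The same argument applies to $\max_t(-A_t)$. Hence $A^*=\max_t|A_t|$ satisfies

$$\mathbb E[(A^*)^2]\le2F.\tag{8}$$

**Step 4: a forward estimate.** The sums $N_t=\sum_{i\le t}A_id_i$ form a martingale. We apply a classical bound by the conditional square function (see Wang [1991]), and include its short proof. For $\tau>0$, let

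$$W_t=\Big(\tau+\sum_{i\le t}A_i^2\,\mathbb E[d_i^2\mid\mathbf Y_{1:i}]\Big)^{1/2}.$$

Both $N_{t-1}$ and $W_t$ depend only on $\mathbf Y_{1:t}$, and $W_t\ge W_{t-1}$. Therefore

$$\mathbb E\frac{N_t^2}{W_t}=\mathbb E\frac{N_{t-1}^2+W_t^2-W_{t-1}^2}{W_t}\le\mathbb E\frac{N_{t-1}^2}{W_{t-1}}+2\,\mathbb E[W_t-W_{t-1}].$$

Summing gives $\mathbb E[N^2/W_{T-1}]\le2\,\mathbb E[W_{T-1}]$. By Cauchy–Schwarz, $\mathbb E|N|\le\sqrt2\,\mathbb E[W_{T-1}]$.

Let $\tau\downarrow0$ and put $\sigma^2=\sum_t\mathbb E[d_t^2\mid\mathbf Y_{1:t}]$. Using (5), (8) and Cauchy–Schwarz again,

$$\mathbb E|N|\le\sqrt2\,\mathbb E[A^*\sigma]\le\sqrt2\cdot\sqrt{2F}\cdot\sqrt F=2F.\tag{9}$$

**Step 5: conclusion.** Subtract a constant from $f$ so that $|f|\le\frac12\operatorname{osc}f$. By (6), (7) and (9),

$$\frac{d^2}{dr^2}\big(\mathbb E[f]+\lambda H\big)=2\,\mathbb E[fN]-\lambda F\le(2\operatorname{osc}f-\lambda)F\le0.\qquad\square$$

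For the rest of Section 3, assume $\lambda\ge2\delta$. Apply Theorem 2 to $\ell_a-g$, where $g\in\Psi$ minimizes the oscillation. Since pairwise potentials have affine expectations, each $J_\psi(a,P_\mu)$ is concave in $\mu$. The minimax theorem now gives

$$V(\psi)=\max_{\check P\in\mathcal M}\min_aJ_\psi(a,\check P).\tag{10}$$

We also need the tangent to this concave function. For a positive chain $Q$, define the pairwise potential

$$\Pi_Qf=\sum_{t=1}^{T-1}\mathbb E_Q[f\mid Y_t,Y_{t+1}]-\sum_{t=2}^{T-1}\mathbb E_Q[f\mid Y_t].$$

Consider the segment from $\mu(Q)$ to $\mu(P)$, where $P\in\mathcal M$. At its start, the expectation of $f$ has derivative $\mathbb E_Q[s_Tf]=(\mathbb E_P-\mathbb E_Q)[\Pi_Qf]$. The entropy has derivative $-(\mathbb E_P-\mathbb E_Q)[\log Q]$, because $\log Q\in\Psi$. Concavity gives

$$J_\psi(a,P)\le J_\psi(a,Q)+(\mathbb E_P-\mathbb E_Q)\big[\Pi_Q\ell_a+\psi-\lambda\log Q\big].\tag{11}$$

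### 3.3 Oracle Method for Efficient Prediction

Suppose that the loss has values in $[0,1]$ and that $\lambda=2$. Our solver plays multiplicative weights against best responses, following Freund and Schapire [1999]. Inequality (11) lets it keep every iterate Markov.

**Algorithm 1** (Markov adversary game solver). The inputs are $\psi\in\Psi$ and a number of rounds $n$.

1. Set $h_1=0$ and $\eta=1/(T\sqrt n)$.
2. For $j=1,\dots,n$:
   - form the chain $Q_j\propto\exp((\psi+h_j)/2)$;
   - find $a_j\in\arg\min_aL(a,Q_j)$;
   - set $h_{j+1}=(1-\eta)h_j+\eta\,\Pi_{Q_j}\ell_{a_j}$.
3. Return the empirical distribution $\hat P$ of $a_1,\dots,a_n$, and the chain $\check P$ with pair marginals $\frac1n\sum_j\mu(Q_j)$.

**Theorem 3.** *The output of Algorithm 1 satisfies*

$$\max_{P\in\mathcal M}J_\psi(\hat P,P)-\min_aJ_\psi(a,\check P)\le\frac{2T}{\sqrt n}.$$

*Proof.* Put $g_j=\Pi_{Q_j}\ell_{a_j}-h_j$. Each $\Pi_{Q_j}\ell_{a_j}$ has oscillation at most $2T$, and hence so does each $h_j$. Thus $\operatorname{osc}g_j\le4T$. Since $Q_{j+1}\propto Q_je^{\eta g_j/2}$, Hoeffding's lemma gives, for every $P$,

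$$\mathrm{KL}(P\|Q_j)-\mathrm{KL}(P\|Q_{j+1})\ge\frac\eta2(\mathbb E_P-\mathbb E_{Q_j})[g_j]-\frac{\eta^2T^2}{2}.$$

Let $P\in\mathcal M$ be a best response to $\hat P$. Up to a constant, $J_\psi(\hat P,\cdot)$ equals $L(\hat P,\cdot)-2\,\mathrm{KL}(\cdot\|Q_1)$. Comparing $P$ with $Q_1$ shows that $2\,\mathrm{KL}(P\|Q_1)\le1$.

For $a=a_j$ and $Q=Q_j$, the bracket in (11) equals $g_j$ plus a constant. Averaging (11) over $j$ and telescoping gives

$$J_\psi(\hat P,P)\le\frac1n\sum_j\min_aJ_\psi(a,Q_j)+\frac1{n\eta}+\eta T^2.$$

The function $\min_aJ_\psi(a,P_\mu)$ is concave in $\mu$, so the average is at most $\min_aJ_\psi(a,\check P)$. The other two terms sum to $2T/\sqrt n$. □

Each round calls an oracle for a Bayes prediction under a Markov chain and for that prediction's conditional expected losses. For exact match, the prediction is the Viterbi path, and

$$\mathbb E_Q[\ell_a\mid\mathbf Y_{t:t+1}=z]=1-\frac{\mathbb 1[z=a_{t:t+1}]\,Q(a)}{Q(\mathbf Y_{t:t+1}=z)}.$$

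The formula for a single tag is analogous. Accuracy $\epsilon$ then costs $O(T^3k^2/\epsilon^2)$ arithmetic operations. For other losses, the cost depends on the oracle.

### 3.4 Learning via Stochastic Subgradients

Let $\psi_\theta(\mathbf x,\cdot)=\theta\cdot\Phi(\mathbf x,\cdot)$ for pairwise features with $\|\Phi(\mathbf x,\mathbf y)-\Phi(\mathbf x,\mathbf y')\|_2\le\rho$. Write $\mathcal R(\theta)=\mathbb E[S_\lambda(\psi_\theta(\mathbf X,\cdot),\mathbf Y)]$. Given $m$ independent examples and a radius $B$, start from $\theta_1=0$. On example $i$, solve the game for $\psi_{\theta_i}(\mathbf x^{(i)},\cdot)$ to duality gap $\epsilon$, obtaining an adversary $\check P_i$, and set

$$z_i=\mathbb E_{\check P_i}[\Phi(\mathbf x^{(i)},\cdot)]-\Phi(\mathbf x^{(i)},\mathbf y^{(i)}),\qquad\theta_{i+1}=\theta_i-\frac{B}{\rho\sqrt m}z_i.$$

By (10), an adversary $\check P$ with gap $\epsilon$ at $\psi$ satisfies $V(\psi')\ge V(\psi)-\epsilon+\mathbb E_{\check P}[\psi'-\psi]$ for all $\psi'$. So $z_i$ is an $\epsilon$-subgradient, and its norm is at most $\rho$. For $\|\theta\|_2\le B$, expanding $\|\theta_{i+1}-\theta\|_2^2$ and summing gives $\sum_iz_i\cdot(\theta_i-\theta)\le B\rho\sqrt m$. Taking expectations and using convexity, the average $\bar\theta$ of $\theta_1,\dots,\theta_m$ satisfies

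$$\mathbb E[\mathcal R(\bar\theta)]\le\inf_{\|\theta\|_2\le B}\mathcal R(\theta)+\frac{B\rho}{\sqrt m}+\epsilon.\tag{12}$$

### 3.5 Consistency and the Linear Regret Bound

We can now state the main result. For losses with values in $[0,1]$, the choice $\lambda=2$ always meets its hypothesis.

**Theorem 4.** *Take any loss, any $\lambda\ge2\delta$, and any distribution $P$ on $\mathcal Y^T$. Write $S=S_\lambda$.*

*(a) The least surrogate risk is $G_S(P)=\min_aL(a,P^\circ)+\lambda H(P^\circ)$. It is attained whenever $P^\circ$ is positive.*

*(b) For every $\psi\in\Psi$ and every $\epsilon$-optimal strategy $\hat P$,*

$$\mathrm{Reg}_P(\hat P)\le\mathrm{Reg}^S_P(\psi)+\epsilon+2\delta\,\mathrm{TV}(P,P^\circ).\tag{13}$$

*In particular, if $P$ is Markov and $\hat P$ is optimal, then*

$$\mathrm{Reg}_P(\hat P)\le\mathrm{Reg}^S_P(\psi).$$

*(c) Every $\psi$ has an optimal strategy supported on at most $(T-1)k^2$ predictions. Its most probable prediction has regret at most $(T-1)k^2$ times the right side of (13) with $\epsilon=0$.*

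*Proof.* Let $a^*$ minimize $L(a,P^\circ)$, and put $G=L(a^*,P^\circ)+\lambda H(P^\circ)$. The adversary may play $P^\circ$, and $\mathbb E_{P^\circ}[\psi]=\mathbb E_P[\psi]$. Hence every $\epsilon$-optimal $\hat P$ satisfies

$$\mathbb E_P[S(\psi,\mathbf Y)]+\epsilon\ge L(\hat P,P^\circ)+\lambda H(P^\circ)=G+\mathrm{Reg}_{P^\circ}(\hat P).\tag{14}$$

Taking $\epsilon=0$ shows that $G_S(P)\ge G$.

For the reverse inequality, consider $\mu\mapsto L(a^*,P_\mu)+\lambda H(P_\mu)$. This function is continuous on $\mathcal K$ and concave by Theorem 2, so it is the infimum of its affine majorants. For each $\gamma>0$, there is therefore a $g\in\Psi$ such that

$$L(a^*,\check P)+\lambda H(\check P)\le\mathbb E_{\check P}[g]\ \text{ for all }\check P\in\mathcal M,\qquad\mathbb E_{P^\circ}[g]\le G+\gamma.$$

Playing $a^*$ shows that $V(-g)\le0$. Thus $\mathbb E_P[S(-g,\mathbf Y)]\le G+\gamma$, and $G_S(P)=G$.

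If $P^\circ$ is positive, take $\psi^*=\lambda\log P^\circ-\Pi_{P^\circ}\ell_{a^*}$. Then (11) gives $V(\psi^*)\le J_{\psi^*}(a^*,P^\circ)$, so $\psi^*$ attains $G$. This proves (a).

By (a), inequality (14) says that $\mathrm{Reg}_{P^\circ}(\hat P)\le\mathrm{Reg}^S_P(\psi)+\epsilon$. Since $P$ and $P^\circ$ give the same expectation to every pairwise potential,

$$|L(a,P)-L(a,P^\circ)|\le\delta\,\mathrm{TV}(P,P^\circ)\quad\text{for all }a.$$

The regrets under $P$ and $P^\circ$ differ by at most twice this amount, which proves (b).

For (c), the sets $\{\mu\in\mathcal K:J_\psi(a,P_\mu)>V(\psi)\}$, indexed by $a\in\mathcal A$, are convex. By (10), their intersection is empty. Helly's theorem gives a subset $\mathcal A'$ of at most $\dim\mathcal K+1\le(T-1)k^2$ predictions whose sets already have empty intersection. This means that $\max_\mu\min_{a\in\mathcal A'}J_\psi(a,P_\mu)\le V(\psi)$. The minimax theorem then supplies an optimal strategy on $\mathcal A'$. Its most probable prediction has mass at least $1/|\mathcal A'|$, and all regrets are nonnegative, so (b) gives the claim. □

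Rounding a sparse strategy as in (c) parallels the link of Cao *et al.* [2025]. Here the sparsity is governed by the number of potentials, however large the rank of the loss.

When $\delta=0$, we may take $\lambda=0$. Theorem 4 then recovers the known consistency of AST for Hamming and other additive losses on all distributions. When $\delta>0$, it gives Fisher consistency on all Markov chains: at a surrogate minimizer, every prediction in the support of every optimal strategy is Bayes optimal. If the infimum is not attained, (13) still applies along minimizing sequences.

The bound also passes to distributions over inputs. The conditional surrogate risk is continuous in $\psi$, so near-minimizers can be selected measurably from a countable dense subset of $\Psi$. Hence the least risk $\mathcal R^*$ over measurable pairwise potentials equals $\mathbb E[G_S(P(\cdot|\mathbf X))]$. Integrating (13) and applying (12) gives the following.

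**Corollary 1.** *Suppose that $P(\cdot|\mathbf x)$ is Markov for almost every $\mathbf x$. Train as in Section 3.4, and predict with a measurable choice of $\epsilon$-optimal strategies for $\psi_{\bar\theta}$. The expected excess loss over the Bayes predictor is at most*

$$\Big(\inf_{\|\theta\|_2\le B}\mathcal R(\theta)-\mathcal R^*\Big)+\frac{B\rho}{\sqrt m}+2\epsilon.$$

The first term is the approximation error of the features for this surrogate.

## 4 Lower Bounds

### 4.1 Optimality Among Pairwise Surrogates

Multiplying a surrogate by a large number improves its regret constant $C$ artificially. We therefore compare surrogates by the product $C\cdot\operatorname{osc}_{\mathcal M}G_S$, which is unchanged by rescaling. For every loss with values in $[0,1]$, Theorem 4 shows that $S_2$ achieves

$$C\cdot\operatorname{osc}_{\mathcal M}G_S\le1+2T\ln k.$$

Call a surrogate *pairwise* if $S(u,\cdot)\in\Psi$ for every $u$. This class includes CRFs and AST with pairwise potentials. It places no condition on convexity or on the set of scores $u$.

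**Theorem 5.** *For all $T\ge4$ and $k\ge2$, there is a loss with values in $\{0,1\}$ that has the following property. Suppose that a pairwise surrogate with finite $G_S$ and a decoder $\pi$ satisfy $\mathrm{Reg}_P(\pi(u))\le C\,\mathrm{Reg}^S_P(u)$ for all $u$ and all $P\in\mathcal M$, where $C>0$. Then*

$$C\cdot\operatorname{osc}_{\mathcal M}G_S\ge\tfrac14\lfloor T/2\rfloor\lfloor\log_2k\rfloor\ge\tfrac1{20}T\log_2k.$$

*Proof.* Put $h=\lfloor T/2\rfloor$, $q=\lfloor\log_2k\rfloor$ and $n=hq$. Identify $2^q$ of the tags with the strings of $q$ bits, and read every other tag as all zeros. The blocks $\mathbf y_{1:h}$ and $\mathbf y_{h+1:2h}$ then encode two strings of $n$ bits. Let $c(\mathbf y)$ be their longest common prefix. Take $\mathcal A=\mathcal Y^T$ and

$$\mathrm{loss}(a,\mathbf y)=\mathbb 1[c(a)\ne c(\mathbf y)].$$

For a bit string $w$ of length at most $n$, define $P^w$ on the chosen tags as follows. Both strings start with $w$, their remaining bits are independent and fair, and the last tag is fixed if $T$ is odd. The tags are independent, so $P^w\in\mathcal M$.

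Suppose that $|w|<n$. The two copies of bit $|w|+1$ lie in tags that are $h\ge2$ positions apart, so no adjacent pair contains both. Hence $P^w$ and $\frac12(P^{w0}+P^{w1})$ have the same pair marginals.

Under $P^{wb}$, for $b\in\{0,1\}$, the string $c(\mathbf Y)$ always starts with $wb$ and equals $wb$ with probability at least $1/2$. The Bayes risk is thus at most $1/2$. For any prediction $a$, the string $c(a)$ starts with at most one of $w0$ and $w1$, so $a$ has risk 1 under at least one of these two chains. Its two regrets sum to at least $1/2$, and by linearity the same holds for randomized predictions. For every $u$, it follows that

$$\mathbb E_{P^w}[S(u,\mathbf Y)]=\frac12\sum_{b}\mathbb E_{P^{wb}}[S(u,\mathbf Y)]\ge\frac12\sum_bG_S(P^{wb})+\frac1{4C}.$$

Taking the infimum over $u$ shows that $G_S(P^{wb})\le G_S(P^w)-1/(4C)$ for some $b$. Starting from the empty string and repeating this step $n$ times gives $\operatorname{osc}_{\mathcal M}G_S\ge n/(4C)$. □

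### 4.2 Necessity of the Entropy Reward

**Theorem 6.** *For every $0\le\lambda<1/2$, there are a loss with values in $[0,1]$ and a positive Markov chain, with $T=3$ and $k=2$, such that the following holds. Minimizers of the $S_\lambda$ risk exist, and at each of them every optimal strategy has positive regret.*

*Proof.* Use the tags $\pm1$, and let $P$ be uniform. Let $P^+$ and $P^-$ have independent tags with means $(r,0,r)$ and $(-r,0,-r)$. Their pair marginals average to those of $P$, and $H(P^\pm)=3\ln2-r^2+O(r^4)$. For small $r>0$, we therefore have

$$\gamma=r^2/2+\lambda\big(H(P^\pm)-3\ln2\big)\in(0,1).$$

Take two predictions, with losses $\ell_a=\mathbb 1[y_1=y_3]$ and $\ell_{a'}=(1+\gamma)/2$. Only $a$ is Bayes optimal for $P$, and $L(a,P^\pm)=(1+r^2)/2$.

Suppose that playing $a$ with certainty is optimal for $\psi$. Averaging the payoffs of the adversary's strategies $P^+$ and $P^-$ gives

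$$\mathbb E_P[S_\lambda(\psi,\mathbf Y)]\ge\tfrac12+3\lambda\ln2+\gamma.$$

At $\psi=0$, playing $a'$ shows that the surrogate risk is at most $\frac12+3\lambda\ln2+\gamma/2$. So at any minimizer, every optimal strategy puts positive mass on $a'$.

Minimizers exist because the risk is continuous, is invariant under adding constants to $\psi$, and is at least $\max\psi-\mathbb E_P[\psi]$. This last quantity is coercive on potentials of mean zero. □

## 5 Conclusion

A Markov adversary with an entropy reward extends the consistency theorem of Li *et al.* from the Hamming loss to every loss, with the same potentials and the same assumption on the data. It also satisfies a linear regret bound that is optimal among pairwise surrogates up to a universal factor. For exact match, CRFs admit no linear bound, and polyhedral surrogates need exponentially many scores.

The smallest entropy weight that works for all losses with values in $[0,1]$ lies between $1/2$ and $2$, and we leave its exact value open. We have not shown that the factor for deterministic decoding is tight, and we have not evaluated the method empirically.
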